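# Universality of the late-time Krylov entropy and its sharp threshold in the smallest level spacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For three levels, the late-time Krylov entropy depends on the shape of the spectrum. We determine how small the level spacings must be for such a dependence to survive when the number of levels $d$ grows. At infinite temperature, and for rationally independent spacings, the late-time entropy lies between $\ln d-1+\gamma$ and $\ln d$, where $\gamma$ is Euler's constant. We prove that it approaches the lower value whenever the ratio of the smallest spacing to the bandwidth is at least $d^{-o(\ln\ln d)}$. No assumption is made on the density of states or on the level statistics. The threshold is sharp: with ratios of size $d^{-O(\ln\ln d)}$, we construct spectra that realize every intermediate offset from $\ln d$ in the limit. Both statements follow from deterministic bounds on the localization of the Krylov basis in the energy basis, which match up to a constant factor in the exponent of the smallest spacing.

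## 1 Introduction

The Lanczos algorithm turns the evolution of a quantum state into the motion of a particle on a chain. The mean position of the particle is the spread complexity [1], and the Shannon entropy of its position is the Krylov entropy $E_S(t)$ [2]. Both are used as probes of quantum chaos, so it matters which of their features depend on the fine structure of the spectrum.

Nandy [3] solved this problem for three levels. At infinite temperature and for generic spacings, the late-time complexity and variance are the same for all spectra. The late-time entropy $E_S^\infty$ is the exception. It varies with the spacing ratio, between $0.7994$ and $0.8013$, and obeys a duality. For $d$ levels, the late-time complexity remains universal because the time-averaged distribution on the chain is uniform. This argument does not apply to the entropy, which is nonlinear in the distribution and depends on the individual overlaps
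$$u_{n,k}=\langle E_k|K_n\rangle$$
of the energy eigenstates with the Krylov vectors. The question is whether these overlaps are small or whether the eigenstates are localized on the chain.

Localization on Krylov chains has been studied numerically and through Anderson-type models, both for operators [4] and for states [5]. Analytic descriptions at large $d$ assume slowly varying Lanczos coefficients [5, 6], or replace the spectrum by a uniform lattice [7]. On the rigorous side, the overlaps are values of discrete orthogonal polynomials. Their exponential growth rates are governed by a constrained equilibrium problem [8], and the associated saturation effect has been applied to Krylov complexity in Ref. [9]. Pointwise asymptotics are known when the levels are quantiles of an analytic density [10]. A related non-concentration property of a fixed measure is the Nevai condition [11]. We know of no earlier criterion for delocalization that applies to general irregular finite spectra.

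We show that a single number provides such a criterion, and we find its critical order of magnitude. Let $E_1<\dots<E_d$ be the levels, $W=E_d-E_1$ the bandwidth and $\delta$ the smallest spacing. Define the *gap exponent* $\alpha$ by
$$\delta/W=d^{-\alpha}. \tag{1.1}$$
Since $W/\delta\ge d-1$, we have $\alpha>1/2$ for $d\ge3$. We measure localization by the fraction of the total weight that is carried by large overlaps,
$$\Lambda(\kappa)=\frac1d\sum_{(n,k):\ u_{n,k}^2\ge d^{-\kappa}}u_{n,k}^2\ \in[0,1]. \tag{1.2}$$
At $\kappa=1/\ln d$ this counts overlaps of order one. At fixed $\kappa$ it detects eigenstates that occupy about $d^\kappa$ sites or fewer. The populations of the levels in the initial state are denoted by $w_k$.

**Theorem 1.** *Let $d\ge3$ and $w_k\ge e^{-\sqrt d}$ for all $k$. Then, for $1/\ln d\le\kappa\le1$,*
$$\Lambda(\kappa)\le73\,\kappa^{1/(560\alpha)}. \tag{1.3}$$

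Infinite temperature corresponds to $w_k=1/d$. We call a spectrum *non-resonant* if its $d-1$ spacings are linearly independent over the rationals.

**Theorem 2.** *For every non-resonant spectrum with $d\ge3$, at infinite temperature,*
$$0\le E_S^\infty-(\ln d-1+\gamma)\le18\exp\Big(-\frac{\ln\ln d}{2240\,\alpha}\Big). \tag{1.4}$$

The plateau is therefore universal as $d\to\infty$ whenever $\alpha=o(\ln\ln d)$. This covers the Gaussian ensembles with any fixed Dyson index, and also independent Gaussian levels. The condition cannot be weakened to $\alpha=O(\ln\ln d)$.

**Theorem 3.** *At infinite temperature the following hold.*

*(a) For every $\Sigma\in(\gamma-1,0)$ there is a sequence of non-resonant spectra with $d\to\infty$, $\alpha\le C_\Sigma\ln\ln d$ and $E_S^\infty-\ln d\to\Sigma$.*

*(b) For every power of two $d\ge4$ and every $\kappa\in[1/\ln d,1]$ there is a spectrum with $\alpha\le C\ln(2/\kappa)$ and $\Lambda(\kappa)\ge1/20$. Here $C$ is an absolute constant.*

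By Theorem 1, $\Lambda(\kappa)\ge1/20$ requires $\alpha\ge c\ln(1/\kappa)$ for an absolute constant $c>0$. For these $d$, the smallest gap exponent that allows localization on $d^\kappa$ sites is thus of order $\ln(1/\kappa)$, throughout the range $1/\ln d\le\kappa\le1/2$. Our constants are not optimized, and the upper bounds are informative only asymptotically.

Section 2 relates the late-time entropy to the overlaps. Section 3 shows that a localized Krylov vector creates a barrier on the chain. Section 4 sums these barriers over energy scales and proves Theorems 1 and 2. The spectra of Theorem 3 are constructed in Sec. 5, and Sec. 6 discusses what remains open.

## 2 Late-time entropy of a finite spectrum

### 2.1 Krylov basis and orthogonal polynomials

The initial state is $|K_0\rangle=\sum_k\sqrt{w_k}\,|E_k\rangle$, with $w_k>0$ and $\sum_kw_k=1$. Gram–Schmidt orthonormalization of the vectors $H^n|K_0\rangle$ gives the basis $|K_0\rangle,\dots,|K_{d-1}\rangle$. In this basis $H$ is tridiagonal, with diagonal entries $a_n$ and off-diagonal entries $b_n>0$. The overlaps form a real orthogonal matrix, and
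$$u_{n,k}=\sqrt{w_k}\,\pi_n(E_k),\qquad z\pi_n=b_{n+1}\pi_{n+1}+a_n\pi_n+b_n\pi_{n-1}, \tag{2.1}$$
with $\pi_0=1$ and $\pi_{-1}=0$. The polynomial $\pi_n$ has degree $n$, a positive leading coefficient and only real zeros.

The Krylov distribution and its entropy are
$$p_n(t)=\Big|\sum_ks_{n,k}e^{-iE_kt}\Big|^2,\qquad s_{n,k}=\sqrt{w_k}\,u_{n,k},\qquad E_S=-\sum_np_n\ln p_n .$$
A superscript $\infty$ denotes the average over all times. We will also use the inverse participation ratio
$$\mathcal I=\frac1d\sum_{n,k}u_{n,k}^4 .$$

### 2.2 Phase average and the participation ratio

For a non-resonant spectrum, Weyl's equidistribution theorem replaces the time average by an average over independent uniform phases $\chi_k$. For a real unit vector $u$, define
$$h(u)=\mathbb E\,|S|^2\ln|S|^2,\qquad S=\sum_ku_ke^{i\chi_k}.$$
Then $p_n^\infty=\sum_ks_{n,k}^2$ and
$$E_S^\infty=-\sum_np_n^\infty\ln p_n^\infty-\sum_np_n^\infty\,h\big(s_n/\sqrt{p_n^\infty}\big). \tag{2.2}$$
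At infinite temperature this reads $E_S^\infty=\ln d-d^{-1}\sum_nh(u_n)$.

Since $\mathbb E|S|^2=1$ and $\mathbb E|S|^4=2-\sum_ku_k^4$, Jensen's inequality gives
$$0\le h(u)\le\ln\mathbb E|S|^4\le1-\sum_ku_k^4. \tag{2.3}$$
In particular $E_S^\infty\le\ln d$. The gradient of $|\zeta|^2\ln|\zeta|^2$ is bounded by $C(1+|\zeta|^2)$. The Cauchy–Schwarz inequality therefore gives
$$|h(u)-h(u')|\le C\|u-u'\|. \tag{2.4}$$
Here and below, $C$ is an absolute constant that may change from line to line.

We next show that
$$0\le1-\gamma-h(u)\le2\Big(\sum_ku_k^4\Big)^{1/2}. \tag{2.5}$$
The constant $1-\gamma$ is the familiar entropy deficit of a random state [12], and its appearance in time averages with small overlaps is discussed in Ref. [13]. The left inequality also follows from the sharp Khinchin inequalities of Ref. [14]. We derive both sides by Lindeberg's replacement method.

The average over one phase is [3]
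$$\Psi(x,y)=\mathbb E\,\big|\sqrt x+\sqrt y\,e^{i\chi}\big|^2\ln\big|\sqrt x+\sqrt y\,e^{i\chi}\big|^2=(x+y)\ln\max(x,y)+2\min(x,y). \tag{2.6}$$
It is continuously differentiable in $y>0$, with $\partial_y^2\Psi=(y-x)_+/y^2$. Let $Y$ be exponentially distributed with mean one. Taylor's formula gives
$$\psi(x):=\mathbb E\,\Psi(x,Y)-\Psi(x,1)=\int_0^\infty\frac{(y-x)_+}{y^2}\big[e^{-y}-(1-y)_+\big]\,dy .$$
The bracket is non-negative and has integral $1/2$. Hence
$$0\le\psi(x)\le\psi(0)=\mathbb E\,Y\ln Y=1-\gamma<\tfrac12,\qquad\int_0^\infty\psi(x)\,dx=\tfrac14 .$$

Now replace $e^{i\chi_j}$ by the complex Gaussian $\sqrt{Y_j}\,e^{i\chi_j}$, for $j=1,2,\dots$ in turn, omitting the vanishing components of $u$. At the end $S$ is Gaussian, and $h(u)$ has been replaced by $1-\gamma$. Step $j$ adds $u_j^2\,\mathbb E\,\psi(|Z_j|^2/u_j^2)\ge0$, where $Z_j$ is the sum of the other terms.

The variable $Z_j$ contains an independent Gaussian of variance $V_j=\sum_{i<j}u_i^2$, so the density of $|Z_j|^2$ is at most $1/V_j$. Step $j$ therefore adds at most $\min(u_j^2/2,\ u_j^4/4V_j)$. Put $\epsilon=(\sum_ku_k^4)^{1/2}$, which is at least $\max_ku_k^2$. The steps with $V_j<\epsilon$ have $\sum u_j^2\le2\epsilon$ and add at most $\epsilon$. The others add at most $\epsilon/4$. This proves Eq. (2.5).

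Inserting Eq. (2.5) into Eq. (2.2) and applying the Cauchy–Schwarz inequality to the sum over $n$, we obtain
$$0\le E_S^\infty+\sum_np_n^\infty\ln p_n^\infty+1-\gamma\le2\,\big(d\max_kw_k\big)\sqrt{\mathcal I}. \tag{2.7}$$

### 2.3 Two and three levels

Suppose that the largest $|u_k|$ is at least the sum of the other moduli, and put $y=\max_ku_k^2$. Averaging first over the phase of this component, Eq. (2.6) is linear in $x$ and gives
$$h(u)=\ln y+2(1-y).$$
For two levels at infinite temperature, $y=1/2$ and $E_S^\infty=2\ln2-1$.

For three levels, the formula applies to $u_1$ and $u_2$, because their components sum to zero. It expresses in elementary terms the shape dependence that was evaluated numerically in Ref. [3]. For example, near equal spacing the two values of $y$ approach $1/2$ and $2/3$. With $h(u_0)\approx0.3295$, this reproduces $E_S^\infty\approx0.7994$.

## 3 Resolvent of the Krylov chain

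In this section the levels and the weights are arbitrary.

### 3.1 Growth of the polynomials

Let $z=E+i\eta$ with $\eta>0$, and let $G_{mn}=G_{nm}$ be the entries of $G=(H-z)^{-1}$ in the Krylov basis. The weight of $|K_n\rangle$ within a distance of order $\eta$ from $E$ is measured by
$$g_n(z)=\sum_ku_{n,k}^2\frac{\eta^2}{|E_k-z|^2}=\eta\,\mathrm{Im}\,G_{nn}=\eta^2\sum_m|G_{mn}|^2 . \tag{3.1}$$
It satisfies $0<g_n\le\eta|G_{nn}|\le1$ and is nondecreasing in $\eta$. We define
$$N_n=\sum_{m\le n}g_m,\qquad A_n=\sum_{m\le n}|\pi_m(z)|^2,\qquad B_n=\sum_{m\ge n}|G_{0m}|^2,\qquad L_n=\ln A_n .$$
We have $L_0=0$, and $L_n$ is nondecreasing in $n$. It is also nondecreasing in $\eta$, because the $\pi_m$ have real zeros.

Write $H_{<n}$ and $H_{>n}$ for the restrictions of $H$ to the sites below and above $n$. The recursion (2.1) and Cramer's rule give
$$G_{mn}=\pi_m(z)\,G_{0n}\quad(m\le n),\qquad G_{0n}=\pm\,b_1\cdots b_n\frac{\det(H_{>n}-z)}{\det(H-z)}\neq0 . \tag{3.2}$$
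For $l\le n$, we split the sum $(G^2)_{ln}=\sum_mG_{lm}G_{mn}$ at $l$ and $n$ and use the first of these relations. The result is
$$\eta\,(G^2)_{ln}=G_{ln}\Big[\eta\sum_{m=l}^nG_{mm}+\eta\sum_{m<l}\frac{G_{ml}^2}{G_{ll}}+\eta\sum_{m>n}\frac{G_{nm}^2}{G_{nn}}\Big]. \tag{3.3}$$
By Eq. (3.1), each of the last two terms in the bracket has modulus at most one.

We need three estimates:
$$N_n\le1+L_n, \tag{3.4}$$
$$2N_n-4\le\eta\,\partial_\eta L_n\le2N_n+2, \tag{3.5}$$
$$L_n(E_k+i\delta)\le4-\ln\big(w_ku_{n,k}^2\big). \tag{3.6}$$
The first is a finite-chain analogue of the inequalities of Kotani theory [15], and the second is a form of the Thouless formula [16].

For Eq. (3.4), observe that
$$g_m\ge\eta^2|G_{0m}|^2A_m=\frac{\eta^2|G_{mm}|^2A_m}{|\pi_m|^2}\ge\frac{g_m^2A_m}{|\pi_m|^2}.$$
Thus $g_m\le1-A_{m-1}/A_m\le L_m-L_{m-1}$ for $m\ge1$. We sum over $m$ and use $g_0\le1$.

For Eq. (3.5), we differentiate $\pi_n=G_{nn}/G_{0n}$, using $\partial_zG=G^2$ and Eq. (3.3):
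$$\eta\frac{\pi_n'}{\pi_n}=-\eta\sum_{m\le n}G_{mm}+\eta\sum_{m\le n}\frac{G_{mn}^2}{G_{nn}} .$$
The last term has modulus at most one, so $\big|\eta\partial_\eta\ln|\pi_n|-N_n\big|\le1$. For $n\ge1$, the recursion also gives
$$A_n/|\pi_n|^2=1+b_n^2\,\big\|(H_{<n}-z)^{-1}|K_{n-1}\rangle\big\|^2 .$$
This is a positive combination of $1$ and of functions $|x-z|^{-2}$ with $x$ real. Its logarithmic derivative with respect to $\ln\eta$ therefore lies in $[-2,0]$, and Eq. (3.5) follows. The case $n=0$ is immediate.

For Eq. (3.6), consider
$$(E_k-z)G_{0n}(z)=\pm\,b_1\cdots b_n\frac{\det(H_{>n}-z)}{\prod_{j\ne k}(E_j-z)},$$
which equals $\sqrt{w_k}\,u_{n,k}$ at $z=E_k$. When $z$ moves to $E_k+i\delta$, the modulus of the numerator does not decrease, since its zeros are real. Because $|E_j-E_k|\ge|j-k|\delta$, the squared modulus of the denominator grows by a factor of at most $e^{\pi^2/3}<e^4$. Hence $\delta^2|G_{0n}|^2\ge e^{-4}w_ku_{n,k}^2$ at this point. Combining this with $\delta^2|G_{0n}|^2A_n\le g_n\le1$ gives Eq. (3.6).

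### 3.2 The barrier around a localized vector

For a pair with $u_{n,k}\ne0$, define the running dimension of $|K_n\rangle$ at the level $E_k$ by
$$\lambda_{n,k}(\eta)=\eta\,\partial_\eta\ln g_n(E_k+i\eta)\ge0 .$$
As $\eta$ grows from $0$ to $\infty$, $g_n(E_k+i\eta)$ grows from $u_{n,k}^2$ to $1$. Thus
$$\int_0^\infty\lambda_{n,k}(\eta)\frac{d\eta}\eta=-\ln u_{n,k}^2 , \tag{3.7}$$
and a large overlap forces $\lambda_{n,k}$ to be small on most scales.

A small running dimension makes $L$ jump near the site $n$. Precisely, suppose that
$$\lambda_{n,k}(\eta)\le\lambda,\qquad|E-E_k|\le\eta,\qquad N_n-N_l\ge4,\qquad N_r-N_n\ge6 ,$$
where $l<n<r$ are sites and all $N$'s are evaluated at $z=E+i\eta$. We claim that
$$L_r(z)-L_l(z)\ge\ln\frac1{14\lambda}. \tag{3.8}$$

Put $\zeta=\eta/(E_k-z)$, so that $|\zeta|\le1$, and consider the vector
$$|v\rangle=(\eta G-\zeta)\,\eta G\,|K_n\rangle .$$
Its components in the energy basis are $\zeta\,\eta\,\omega_j\,u_{n,j}/(E_j-z)^2$, with $\omega_j=E_k-E_j$. The quantities $|E_j-z|^2$ and $\omega_j^2+\eta^2$ differ by a factor of at most three. Therefore
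$$\|v\|^2\le9\sum_ju_{n,j}^2\frac{\eta^2\omega_j^2}{(\omega_j^2+\eta^2)^2}=\tfrac92\,\lambda_{n,k}(\eta)\,g_n(E_k+i\eta)\le14\lambda\,g_n(z). \tag{3.9}$$

In the Krylov basis, Eq. (3.3) shows that $\langle K_m|v\rangle$ is $\eta G_{mn}$ times a number whose imaginary part is at least $\sum_jg_j-3$. The sum runs over the sites between $m$ and $n$, both included.

Let $n^*$ be the first site with $N_{n^*}-N_n\ge4$. Then $|\langle K_m|v\rangle|\ge\eta|G_{mn}|$ for $m\le l$ and for $m\ge n^*$. Equations (3.1), (3.2) and (3.9) now give
$$A_l|G_{0n}|^2+|\pi_n|^2B_{n^*}\le14\lambda\,\big(A_n|G_{0n}|^2+|\pi_n|^2B_n\big).$$
Hence $A_l\le14\lambda A_n$ or $B_{n^*}\le14\lambda B_n$. The first alternative implies Eq. (3.8).

For the second alternative, note that the block $(G_{jm})_{j\le n\le m}$ has rank one and norm $\sqrt{A_nB_n}$. Since $\|G\|\le1/\eta$, we have $\eta^2A_nB_n\le1$. On the other hand, the choice of $n^*$ gives
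$$2\le\sum_{m=n^*}^rg_m=\eta^2\sum_{m=n^*}^r\sum_j|G_{jm}|^2\le2\eta^2A_rB_{n^*},$$
because every pair in the double sum has $\min(j,m)\le r$ and $\max(j,m)\ge n^*$. It follows that
$$A_r/A_l\ge A_r/A_n\ge B_n/B_{n^*}\ge1/(14\lambda),$$
which completes the proof of Eq. (3.8).

### 3.3 Counting the barriers

Each barrier contains a bounded amount of the weight $g$, so it survives when $\eta$ is lowered. Fix $\lambda\in(0,1/14)$ and set
$$s=\frac1{56}\ln\frac1{14\lambda}.$$
Given $z=E+i\eta$ and a site $n$, let $X$ be the sum of $u_{m,j}^2$ over all pairs with
$$m\le n,\qquad|E_j-E|\le\eta,\qquad\lambda_{m,j}(\eta)\le\lambda .$$
We show that
$$L_n(E+i\eta e^{-s})\ge s\,(X-24). \tag{3.10}$$

Call a site $m$ marked if it occurs in one of these pairs. By Eq. (3.1), the marked sites have total weight $\sum g_m(z)\ge X/2$. Discard those with $N_m<5$ or $N_m>N_n-6$. Since every $g_m\le1$, this removes a weight of at most $12$.

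Let $m_1$ be the first remaining marked site, and let $m_{i+1}$ be the first one with $N_{m_{i+1}}\ge N_{m_i}+12$. Each selected site, together with the sites skipped after it, has weight at most $13$. We therefore select at least $(X-24)/26$ sites.

Let $l_i$ be the last site with $N_{l_i}\le N_{m_i}-4$, and let $r_i$ be the first site with $N_{r_i}\ge N_{m_i}+6$. Both exist, $r_i\le n$, and
$$N_{m_i}-5<N_{l_i}<N_{r_i}<N_{m_i}+7 .$$
In particular, the intervals $[l_i,r_i]$ are disjoint.

By Eq. (3.8), $L_{r_i}-L_{l_i}\ge56s$ at height $\eta$. At all smaller heights $N_{r_i}-N_{l_i}\le12$, because each $g_m$ is nondecreasing in $\eta$. Equation (3.5) then bounds the derivative of $L_{r_i}-L_{l_i}$ with respect to $\ln\eta$ by $30$. Thus $L_{r_i}-L_{l_i}\ge26s$ at height $\eta e^{-s}$. Adding these increments proves Eq. (3.10).

## 4 Universality of the plateau

### 4.1 Sum over energy scales

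For a pair with a large overlap and $n$ not too small, $L_n(E_k+i\eta)$ must fall by a power of $d$ as $\eta$ decreases from $W$ to $\delta$. The barriers of the other such pairs slow this fall. If there are many of them, $W/\delta$ must be large. We now make this argument quantitative.

The right-hand side of Eq. (1.3) exceeds one if $\kappa\ge1/1400$. We may thus assume $1/\ln d\le\kappa<1/1400$, and in particular $\ln d>1400$. Take $\lambda=100\kappa$ and define $s$ as in Sec. 3.3. Then
$$s\le\tfrac1{56}\ln\ln d\le\alpha\ln d,\qquad24s+2\le\sqrt d .$$

Let $\mathcal P$ be the set of pairs with $u_{n,k}^2\ge d^{-\kappa}$ and $n+1\ge d^{3/4}$, and write $\sum_{\mathcal P}u_{n,k}^2=\mu d$. Then $\Lambda(\kappa)\le\mu+d^{-1/4}$, and we may assume $\mu>0$. For $(n,k)\in\mathcal P$, put
$$F_{n,k}(\eta)=\sqrt d+L_n(E_k+i\eta),\qquad\Delta_{n,k}(\eta)=\ln\frac{F_{n,k}(\eta)}{F_{n,k}(\eta e^{-s})}\ge0 .$$
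We call the pair *active* at the scale $\eta$ if $\lambda_{n,k}(\eta)\le\lambda$.

*A lower bound for each pair.* At $\eta=W$ every $g_m\ge1/2$, so Eq. (3.4) gives $F_{n,k}(W)\ge d^{3/4}/2$. Equation (3.6) and the assumption $w_k\ge e^{-\sqrt d}$ give $F_{n,k}(\delta)\le3\sqrt d$. Since $F_{n,k}$ is nondecreasing,
$$\int_\delta^{We^s}\Delta_{n,k}\frac{d\eta}\eta=\Big(\int_W^{We^s}-\int_{\delta e^{-s}}^\delta\Big)\ln F_{n,k}\,\frac{d\eta}\eta\ge s\Big(\frac{\ln d}4-\ln6\Big).$$

Equations (3.4) and (3.5) imply $\eta\partial_\eta F_{n,k}\le2F_{n,k}$, and hence $\Delta_{n,k}\le2s$. By Eq. (3.7), the scales at which the pair is not active have logarithmic measure at most $(\ln d)/100$. Removing them leaves
$$\int_\delta^{We^s}\mathbf 1_{\rm active}\,\Delta_{n,k}\frac{d\eta}\eta\ge\frac{s\ln d}5 . \tag{4.1}$$

*An upper bound at each scale.* Fix $\eta$ and divide the real axis into half-open intervals $I$ of length $\eta$. Define
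$$M_I=\sup_{E\in I}N_{d-1}(E+i\eta)=\sup_{E\in I}\sum_j\frac{\eta^2}{(E_j-E)^2+\eta^2}.$$
Each level contributes at most $1+2\sum_{i\ge0}(1+i^2)^{-1}<6$ to $\sum_IM_I$. Hence $\sum_IM_I\le6d$.

Let $X_I(n)$ be the sum of $u_{m,j}^2$ over the active pairs of $\mathcal P$ with $m\le n$ and $E_j\in I$. Put $X_I=X_I(d-1)$, so that $\sum_IX_I\le\mu d$. For an active pair $(n,k)$ with $E_k\in I$ we have $M_I\ge1$, and Eqs. (3.10) and (3.5) give
$$F_{n,k}(\eta e^{-s})\ge sX_I(n),\qquad F_{n,k}(\eta)-F_{n,k}(\eta e^{-s})\le s(2M_I+2)\le4sM_I .$$
Thus $\Delta_{n,k}\le\ln\big(1+4M_I/X_I(n)\big)$. This bound decreases with $X_I(n)$, so summing in the order of increasing $n$ yields
$$\sum_{\rm active}u_{n,k}^2\Delta_{n,k}\le\sum_I\int_0^{X_I}\ln\Big(1+\frac{4M_I}x\Big)dx\le\sum_{I:\,X_I>0}X_I\Big[1+\ln\Big(1+\frac{4M_I}{X_I}\Big)\Big].$$
We apply $1+\ln y\le\ln(25/\mu)+\mu y/25$ to each term and obtain
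$$\sum_{\rm active}u_{n,k}^2\Delta_{n,k}\le\mu d\,\big[\ln(25/\mu)+1\big]\le\mu d\,\ln(70/\mu). \tag{4.2}$$

*Comparison.* We multiply Eq. (4.1) by $u_{n,k}^2$, sum over $\mathcal P$, and use Eq. (4.2) under the integral. The range of integration has logarithmic length $\alpha\ln d+s\le2\alpha\ln d$. Therefore $s/5\le2\alpha\ln(70/\mu)$, that is,
$$\mu\le70\,(1400\kappa)^{1/(560\alpha)}\le72\,\kappa^{1/(560\alpha)} .$$
Finally, $d^{-1/4}\le1/\ln d\le\kappa^{1/(560\alpha)}$. This proves Theorem 1.

Some lower bound on the weights is indispensable. For any fixed levels and $w_k\propto\epsilon^k$, the Krylov basis tends to the energy basis, up to signs, as $\epsilon\to0$.

### 4.2 Infinite and finite temperature

Separating the large overlaps from the small ones gives $\mathcal I\le\Lambda(\kappa)+d^{-\kappa}$. We choose $\kappa=(\ln d)^{-1/2}$, for which $d^{-\kappa}=e^{-1/\kappa}\le\kappa$. Under the assumptions of Theorem 1,
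$$\mathcal I\le74\exp\Big(-\frac{\ln\ln d}{1120\,\alpha}\Big). \tag{4.3}$$
At infinite temperature, $w_k=1/d\ge e^{-\sqrt d}$ and $p_n^\infty=1/d$. Equations (2.7) and (4.3) then prove Theorem 2.

The same equations apply to the Gibbs weights $w_k\propto e^{-\beta E_k}$, which satisfy $e^{-\beta W}\le dw_k\le e^{\beta W}$. For non-resonant spectra with $\beta W$ bounded and $\alpha=o(\ln\ln d)$, we find
$$E_S^\infty=-\sum_np_n^\infty\ln p_n^\infty-1+\gamma+o(1).$$
In this regime the time-averaged distribution does determine the late-time entropy, up to a vanishing error.

### 4.3 Gaussian ensembles and independent levels

Consider the joint density proportional to $e^{-\frac{d\beta_D}4\sum_iE_i^2}\prod_{j<k}|E_j-E_k|^{\beta_D}$, with fixed $\beta_D>0$. The spectrum is non-resonant almost surely. Scaling the levels gives $\mathbb E\sum_iE_i^2=d-1+2/\beta_D$, so $\max_i|E_i|\le d$ with probability $1-O(1/d)$.

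Take the event that $\max_i|E_i|\le d$ and $E_{k+1}-E_k<d^{-5}$. Shift $E_{k+1},\dots,E_d$ upwards by $jd^{-5}$, for $j=0,\dots,d^2-1$. The $d^2$ images of the event are disjoint. Each shift preserves volume, does not decrease the repulsion factor, and multiplies the Gaussian factor by at least $e^{-\beta_D}$. The event thus has probability at most $e^{\beta_D}d^{-2}$.

Summing over $k$, we find $\alpha\le7$ with probability $1-O(1/d)$. The same argument applies to independent standard normal levels. Since $E_S^\infty-\ln d$ is bounded, Theorem 2 gives
$$\big\langle E_S^\infty\big\rangle=\ln d-1+\gamma+o(1)$$
at infinite temperature in all these ensembles.

## 5 Hierarchical spectra at the threshold

Our spectra are built from iterated preimages under a quadratic map. Orthogonal polynomials on such sets, and their composition structure, go back to Refs. [17, 18, 19]. We first localize the Krylov basis by giving the two branches of the map unequal weights. We then generate these weights from the splittings of an equal-weight spectrum.

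### 5.1 Stability of the orthonormalization

We regard the Krylov basis as a matrix $U$ whose rows are labelled by the levels and whose columns are labelled by $n$. Let $P_0,\dots,P_{d-1}$ be any polynomials with $\deg P_n=n$ and positive leading coefficients. Then the matrix $V_{kn}=\sqrt{w_k}P_n(E_k)$ factorizes as $V=UT$, with $T$ upper triangular with positive diagonal. The normalization of the weights plays no role here.

For a $d\times d$ matrix, write $\|Y\|$ for the operator norm and $\|Y\|_2^2=d^{-1}\mathrm{Tr}\,Y^TY$. If $V_0=U_0T_0$ is another factorization of the same type, then
$$\|U-U_0\|_2\le4\,\|V-V_0\|\,\|T_0^{-1}\| . \tag{5.1}$$
This is a standard perturbation estimate [20], and we recall its proof.

Put $Y=U_0^T(V-V_0)T_0^{-1}$. The orthogonal factor of $1+Y$ is $U_0^TU$. If $\|Y\|>1/2$, the bound is trivial. Otherwise, factorize $1+xY=U_xT_x$ for $0\le x\le1$ and differentiate:
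$$U_x^T\dot U_x+\dot T_xT_x^{-1}=U_x^TYT_x^{-1}.$$
The first term is antisymmetric and the second is upper triangular. Since $\|T_x^{-1}\|\le2$, we get $\|\dot U_x\|_2\le\sqrt2\,\|YT_x^{-1}\|_2\le4\|Y\|$. Integration over $x$ gives Eq. (5.1).

### 5.2 Nested square roots

Let $R\ge8$ and $f(x)=R(x^2-1)$. Denote by $f_j$ the $j$-th iterate of $f$, with $f_0(x)=x$. The inverse branches
$$\varphi_0(y)=\sqrt{1+y/R},\qquad\varphi_1(y)=-\sqrt{1+y/R}$$
map $[-2,2]$ into itself. On this interval they satisfy $|\varphi|\ge1/2$ and $1/(3R)\le|\varphi'|\le1/R$.

For a word $\sigma\in\{0,1\}^j$, put $\varphi_\sigma=\varphi_{\sigma_1}\circ\dots\circ\varphi_{\sigma_j}$ and $|\sigma|=\sum_i\sigma_i$. The $2^j$ zeros of $f_j$ are $x_\sigma=\varphi_\sigma(0)$. Iterating the identity $f(x)-f(x')=R(x-x')(x+x')$ shows that their Lagrange polynomials are
$$\ell_\sigma(x)=\frac{f_j(x)}{f_j'(x_\sigma)(x-x_\sigma)}=\prod_{p=1}^j\frac{f_{p-1}(x)+f_{p-1}(x_\sigma)}{2f_{p-1}(x_\sigma)} . \tag{5.2}$$

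Fix $q\in[8/R,1]$ and arbitrary points $y_\tau\in[-2,2]$, one for each word $\tau\in\{0,1\}^j$. Every polynomial $P$ of degree less than $2^j$ satisfies
$$q^{|\tau|}P\big(\varphi_\tau(y_\tau)\big)=\sum_\sigma S_{\tau\sigma}\,q^{|\sigma|}P(x_\sigma),\qquad S_{\tau\sigma}=q^{|\tau|-|\sigma|}\ell_\sigma\big(\varphi_\tau(y_\tau)\big). \tag{5.3}$$
We claim that, uniformly in $j$ and in the points $y_\tau$,
$$\|S-1\|\le\frac C{Rq}. \tag{5.4}$$

Put $x=\varphi_\tau(y_\tau)$. Let $i$ be the first position at which $\sigma$ and $\tau$ differ, with $i=j+1$ if they are equal. For $p<i$, contraction gives $|f_{p-1}(x)-f_{p-1}(x_\sigma)|\le4R^{-(i-p)}$. The factors with $p<i$ in Eq. (5.2) therefore have product $1+O(1/R)$. This bounds the diagonal of $S-1$.

If $i\le j$, the product of the remaining factors is
$$\frac{y_\tau}{f_{i-1}(x)-f_{i-1}(x_\sigma)}\ \prod_{p=i}^j\frac1{2Rf_{p-1}(x_\sigma)} .$$
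The first denominator has modulus at least one, because $f_{i-1}(x)$ and $f_{i-1}(x_\sigma)$ lie on different branches. With $\nu=j-i+1$, we obtain $|S_{\tau\sigma}|\le C(Rq)^{-\nu}$. Each row and each column has $2^{\nu-1}$ entries with a given $\nu$. Hence the absolute row and column sums of $S-1$ are at most $C/(Rq)$, and Eq. (5.4) follows from the Schur test.

### 5.3 Factorization of the Krylov basis

Let $U_q^{(j)}$ be the Krylov basis of the levels $x_\sigma$, $\sigma\in\{0,1\}^j$, with weights proportional to $q^{2|\sigma|}$. Write its entries as $q^{|\sigma|}P^{(j)}_{q,n}(x_\sigma)$, where $P^{(j)}_{q,n}$ has degree $n$.

A word of length $j+j'$ is a concatenation $\sigma\sigma'$, and $x_{\sigma\sigma'}=\varphi_\sigma(x_{\sigma'})$. The polynomial
$$P^{(j)}_{q,n}(x)\,P^{(j')}_{q,n'}\big(f_j(x)\big)$$
has degree $n+2^jn'$ and a positive leading coefficient. By Eq. (5.3), its value at $x_{\sigma\sigma'}$, multiplied by $q^{|\sigma|+|\sigma'|}$, is
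$$\big(S^{\sigma'}U_q^{(j)}\big)_{\sigma n}\,\big(U_q^{(j')}\big)_{\sigma'n'} .$$
Here $S^{\sigma'}$ is the matrix $S$ with all $y_\tau=x_{\sigma'}$. The matrix of these values is $U_q^{(j)}\otimes U_q^{(j')}$ multiplied on the left by $\bigoplus_{\sigma'}S^{\sigma'}$. Equations (5.1) and (5.4) give
$$\big\|U_q^{(j+j')}-U_q^{(j)}\otimes U_q^{(j')}\big\|_2\le\frac C{Rq},\qquad U_q^{(1)}=\frac1{\sqrt{1+q^2}}\begin{pmatrix}1&q\\q&-1\end{pmatrix}. \tag{5.5}$$

We identify $n=\sum_{i=1}^Jn_i2^{i-1}$ with the word $(n_1,\dots,n_J)$. Draw a pair $(\sigma,n)$ with probability $2^{-J}(U_q^{(J)})_{\sigma n}^2$. Two applications of Eq. (5.5) compare $U_q^{(J)}$ with $U_q^{(i-1)}\otimes U_q^{(1)}\otimes U_q^{(J-i)}$. For this product, the event $\sigma_i\ne n_i$ has probability at most $q^2$.

We restrict both matrices to the entries with $\sigma_i\neq n_i$, use the triangle inequality, and sum over $i$. The Hamming distance between $\sigma$ and $n$ then satisfies
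$$\mathbb E\,\mathrm{dist}(\sigma,n)\le J\Big(q+\frac C{Rq}\Big)^2 . \tag{5.6}$$
For $1/R\ll q\ll1$, a typical Krylov vector is thus concentrated on levels whose words are close to the binary expansion of $n$.

### 5.4 Spectra with equal weights

Fix a seed spectrum of $m\ge2$ distinct points $\xi_1,\dots,\xi_m\in[-1,1]$. Let $v_0,\dots,v_{m-1}$ be its Krylov vectors at infinite temperature. Choose $J\ge1$ and $0<\rho\le1/8$, set $R=\rho^{-m}$, and define
$$E_{\sigma,i}=\varphi_\sigma\big(\rho^{|\sigma|}\xi_i\big),\qquad\sigma\in\{0,1\}^J,\quad i=1,\dots,m . \tag{5.7}$$
We give these $d=m2^J$ levels equal weights.

The bandwidth is at most $4$. Levels with different words are at least $(3R)^{-J}$ apart. Levels with the same word are separated by at least $(\rho/3R)^J$ times the smallest spacing of the seed. Since $\ln d\ge J\ln2$,
$$\alpha\le C_\xi\ln(1/\rho), \tag{5.8}$$
where $C_\xi$ depends only on the seed.

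For $a=0,\dots,m-1$, abbreviate $O_a=U_{\rho^a}^{(J)}$, and note that $R\rho^a\ge1/\rho\ge8$. The polynomial $f_J^{\,a}\,P^{(J)}_{\rho^a,n}$ has degree $a2^J+n$. Since $f_J(E_{\sigma,i})=\rho^{|\sigma|}\xi_i$, the factor $f_J^{\,a}$ supplies exactly the weight factor of Sec. 5.3, with $q=\rho^a$.

By Eqs. (5.3) and (5.4), the matrix $V$ of the values of these polynomials has blocks
$$V_{ia}=\xi_i^a\,S^{i,a}O_a,\qquad\|S^{i,a}-1\|\le C\rho .$$
It differs by at most $Cm\rho$ in operator norm from the matrix $V_0$ with blocks $\xi_i^aO_a$.

The matrix $V_0$ can be factorized exactly. Write $\xi_i^a=\sum_{b\le a}v_{b,i}\,r_{ba}$, with $r_{aa}>0$. Then $V_0=U_0T_0$, where
$$(U_0)_{ia}=v_{a,i}\,O_a,\qquad(T_0)_{ba}=r_{ba}\,O_b^TO_a .$$
The matrix $U_0$ is orthogonal. The matrix $T_0$ is upper triangular, because its diagonal blocks are positive multiples of the identity. It is orthogonally equivalent to $r\otimes1$, so $\|T_0^{-1}\|=\|r^{-1}\|$ depends only on the seed. By Eq. (5.1), the Krylov basis $U$ of the spectrum (5.7) satisfies
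$$\|U-U_0\|_2\le C_\xi\,\rho , \tag{5.9}$$
uniformly in $J$.

### 5.5 Late-time entropy and localized weight

Take $\rho=1/J$ and let $J\to\infty$. Equation (5.8) gives $\alpha\le C_\xi\ln\ln d$.

For $a\ge1$, Eq. (5.6) shows that the off-diagonal entries of $O_a$ carry a fraction at most $C/J$ of its weight. Thus $O_a$ is within $O(J^{-1/2})$ of a diagonal matrix of signs in the norm $\|\cdot\|_2$. For $a=0$, repeated use of Eq. (5.5) shows that $O_0$ is within $CJ/R\le C/J$ of $(U_1^{(1)})^{\otimes J}$, whose entries are $\pm2^{-J/2}$.

Up to an error that vanishes in this norm, the first $2^J$ Krylov vectors therefore have entries $\pm d^{-1/2}$. Each later block consists of $2^J$ copies of $\pm v_a$, each supported on $m$ levels.

The Krylov basis and $\alpha$ are continuous in the levels, and non-resonant spectra are dense. An arbitrarily small perturbation thus makes the spectrum non-resonant without affecting these estimates. Equations (2.2), (2.4) and (2.5) then give
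$$E_S^\infty-\ln d\ \longrightarrow\ \Sigma(\xi)=-\frac1m\Big[1-\gamma+\sum_{a=1}^{m-1}h(v_a)\Big]. \tag{5.10}$$
For a non-resonant seed, $\Sigma(\xi)$ differs from the late-time entropy of the seed by a constant that depends only on $m$. With $m=3$, the entire shape dependence found in Ref. [3], including its duality, reappears in the limit $d\to\infty$.

It remains to find the range of $\Sigma$. For equally spaced seeds, Eqs. (2.5) and (4.3), applied to the seed, show that $\Sigma\to\gamma-1$ as $m\to\infty$.

At the other extreme, take $\xi_i=\epsilon^i$ with $\epsilon\to0$. The values of $\prod_{i\le a}(1-x/\xi_i)$ on the seed tend to the indicator vector of $\{i>a\}$. Orthonormalizing these vectors gives $v_{a,a}^2\to1-1/(m-a+1)$ for $a\ge1$. By Eq. (2.3), the limit of $h(v_a)$ is at most $2/(m-a+1)$. Hence the limit of $\Sigma$ is at least $-(1+2\ln m)/m$, which tends to zero.

The ordered seeds with $m$ levels form a connected set, on which $\Sigma$ is continuous. Every value in $(\gamma-1,0)$ is therefore attained once $m$ is large enough. This proves Theorem 3(a).

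For part (b), take the seed $\{-1,1\}$, so that $d=2^{J+1}$. Set $\rho=c\kappa$ with a small absolute constant $c$. Equation (5.8) gives $\alpha\le C\ln(2/\kappa)$.

Let $\Omega$ be the set of entries in the block $a=1$ with $\mathrm{dist}(\sigma,n)\le(\kappa/20)^2J$. By Eq. (5.6) and Markov's inequality, these entries carry a fraction at least $\frac12(1-Cc^2)$ of the weight of $U_0$. By Eq. (5.9), they carry a fraction at least $0.49$ of the weight of $U$ if $c$ is small enough.

The binary entropy function is at most $2\sqrt x$, so a Hamming ball of radius $xJ$ with $x\le1/2$ has at most $e^{2\sqrt xJ}$ elements. Thus $|\Omega|\le d\,e^{\kappa J/10}\le d^{1+\kappa/6}$. The entries of $\Omega$ whose square is below $d^{-\kappa}$ carry a fraction at most $d^{-5\kappa/6}\le e^{-5/6}$ of the total weight. Therefore
$$\Lambda(\kappa)\ge0.49-e^{-5/6}>1/20,$$
which proves Theorem 3(b).

## 6 Conclusions and outlook

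For non-resonant spectra at infinite temperature, the shape dependence of the late-time Krylov entropy disappears at large $d$ whenever $\ln(W/\delta)=o(\ln d\,\ln\ln d)$. Level repulsion, spectral rigidity and smoothness of the density of states are not needed. Once $\ln(W/\delta)$ is allowed to be of order $\ln d\,\ln\ln d$, every offset strictly between $\gamma-1$ and $0$ occurs as a limit. For $N$ qubits, this threshold corresponds to relative spacings $e^{-\Theta(N\ln N)}$, so spacings that are only exponentially small in $N$ cannot change the limiting offset.

Theorem 1 concerns the bulk of the Krylov basis. It allows $o(d)$ localized vectors, and it allows localization lengths that grow as a power of $d$, such as the one discussed in Ref. [4]. It holds for resonant spectra as well. The entropy formula does not extend to them by our argument, because their phases do not fill the whole torus.

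Two quantitative questions remain. The first is whether there is a constant $c>0$ such that $\alpha\le c\ln\ln d$ already forces universality. Equation (1.4) shows only that the limiting excess entropy is then at most $18e^{-1/(2240c)}$. The second is the true finite-size correction in the Gaussian ensembles. We expect it to be far smaller than our worst-case bound, and the dependence on the Dyson index should reappear in it.
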